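\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bc}{\boldsymbol{c}}

\title{Independence of Power Rankings given the Desirability Relation in Large Simple Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study four rankings of the players of a simple game: the Lexicographic Ranking based on Minimal winning coalitions (LRM), the criticality-based ranking, which uses minimal blocking coalitions, and the Shapley--Shubik and Banzhaf rankings. For every sufficiently large set of players, every partial order on it and any four linear extensions of that order, we construct a simple game on the same players with this desirability relation and these four rankings. Any fixed finite list of binomial semivalues can be added. Equally desirable players are allowed, provided that at least a certain constant number of players lie outside the two largest classes (outside the largest class, if the criticality-based ranking is omitted).

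We then show that the powers to win and to block are linked through the sizes $a$ and $b$ of the smallest winning and blocking coalitions. Some player is always among the first $ab$ in both the LRM and the criticality-based ranking. For a large number $n$ of players and $15\ln n\le a,b\le n/4$, these two rankings can be any two linear orders if and only if $ab\ge n$.

\medskip
\noindent\textbf{keywords}: Desirability, Simple Games, Ordinal Equivalence, Semivalues, Ranking, Dual Game
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{desirability relation} \cite{Isbell} compares two players of a simple game by substitution: $i$ is at least as desirable as $j$ if no winning coalition loses when $i$ takes the place of $j$. It is the standard explanation of why different measures of power give the same ranking. When the relation is total, it coincides with the rankings of the Shapley--Shubik index, of the Banzhaf index and of every semivalue with positive weights \cite{CF,DM}.

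Aleandri, Fragnelli and Moretti \cite{AFM} proved the same for two lexicographic rankings. The \emph{LRM} compares players by the numbers of minimal winning coalitions of each size that contain them, starting from the smallest size. The \emph{criticality-based ranking} of \cite{ADFM} does the same with minimal blocking coalitions. Related comparisons were used by Winder in threshold logic (see \cite[Chapter 8]{CH}) and by Butler in reliability theory \cite{Butler}, and lexicographic solutions have since been studied for social rankings \cite{AFrM,FM}. Examples in \cite{AFM} show that the two rankings can differ, and that paper ends by asking how the power to initiate and the power to block are connected when desirability leaves some players uncompared.

This is an instance of a basic question about ordinal power: once the desirability relation is known, does one ranking say anything about another? Two lines of work come closest. Friedman, McGrath and Parker \cite{FMP} determined which \emph{total} preorders are desirability relations, and Freixas and Pons \cite{FP} showed that every total preorder on more than five players is the \emph{common} Shapley--Shubik and Banzhaf ranking of a simple game. On the side of disagreement, Saari and Sieberg \cite{SS} and Laruelle and Merlin \cite{LM} showed that different semivalues can give radically different rankings. Their general results are set in the linear space of games with transferable utility and do not prescribe the desirability relation. Simple games form a finite set, and natural subclasses of it admit very few rankings \cite{Powers}.

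Our main result is that, for strict rankings of sufficiently many players, desirability is the only constraint on the LRM, criticality-based, Shapley--Shubik and Banzhaf rankings. A partial order and four linear orders come from one simple game if and only if each linear order extends the partial order (Corollary~\ref{cor:main}). No auxiliary players are used. Theorem~\ref{thm:main} also covers any fixed finite list of binomial semivalues, and all preorders with at least $K$ players outside their two largest classes, where $K$ depends only on the list. If the criticality-based ranking is omitted, $K$ players outside the largest class suffice, and a hypothesis of this kind is necessary however large the game is.

A link between initiating and blocking must therefore use some further feature of the game. We find one in the sizes $a$ and $b$ of the smallest winning and blocking coalitions. The first $ab$ positions of the two lexicographic rankings always share a player (Theorem~\ref{thm:overlap}). For large $n$ and $15\ln n\le a,b\le n/4$, all pairs of linear orders occur exactly when $ab\ge n$ (Theorem~\ref{thm:threshold}). For a single pair of orders, we give a necessary condition and, in the same range, a sufficient one, which differ by a factor of six in $a$ and $b$ (Theorem~\ref{thm:pair}).

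Section~\ref{sec:pre} fixes the notation. The main theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:constr}. Section~\ref{sec:dual} treats the sizes $a$ and $b$, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and notation}\label{sec:pre}

Let $N$ be a set of $n$ players. A family of coalitions is \emph{increasing} if it is closed under taking supersets. A \emph{simple game} $v:2^N\to\{0,1\}$ is the indicator of an increasing family $\W^v$ of \emph{winning} coalitions, with $N\in\W^v$ and $\varnothing\notin\W^v$. It is \emph{proper} if any two winning coalitions meet. A coalition is \emph{blocking} if its complement is not winning. We write $i\succeq^v j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. This preorder is the \emph{desirability relation}.

Let $i_k$ and $i_k^*$ be the numbers of inclusion-minimal winning and inclusion-minimal blocking coalitions of size $k$ that contain $i$. The LRM $R^v_{\bl}$ ranks the players by the lexicographic order of the vectors $(i_1,\dots,i_n)$, larger vectors first. The criticality-based ranking $R^v_{\bc}$ uses $(i^*_1,\dots,i^*_n)$ in the same way.

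A \emph{semivalue} \cite{DNW} has the form
\[
\psi_i(v)=\sum_{S\subseteq N\setminus\{i\}}w_{|S|}\big(v(S\cup\{i\})-v(S)\big).
\]
The Shapley--Shubik index has $w_s=s!\,(n-1-s)!/n!$. The \emph{binomial semivalue} with parameter $q\in(0,1)$ has $w_s=q^s(1-q)^{n-1-s}$, and $q=1/2$ gives the Banzhaf index.

\emph{Layer} $k$ is the set of coalitions of size $k$. The \emph{density} $\mu_k(\F)$ of a family $\F$ is the fraction of layer $k$ that belongs to $\F$. If $\F$ is increasing, $\mu_k(\F)$ is nondecreasing in $k$. An \emph{$(i,j)$-pivot} of $\F$ is a coalition $S\in\F$ with $i\in S$, $j\notin S$ and $(S\setminus\{i\})\cup\{j\}\notin\F$. Thus $j\succeq^v i$ if and only if $\W^v$ has no $(i,j)$-pivot. The \emph{gap} between $i$ and $j$ in layer $k$ is
\[
g_k(\F;i,j)=\mu_k(\{S\in\F:i\in S\})-\mu_k(\{S\in\F:j\in S\}).
\]
It equals the density of the $(i,j)$-pivots minus that of the $(j,i)$-pivots, and
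\begin{equation}\label{eq:lip}
|g_k(\F;i,j)-g_k(\F';i,j)|\le\mu_k(\F\triangle\F').
\end{equation}
Grouping the terms of $\psi_i-\psi_j$ according to $S\setminus\{i,j\}$ gives
\begin{equation}\label{eq:semi}
\psi_i(v)-\psi_j(v)=\sum_{k=1}^{n-1}\omega_k\,g_k(\W^v;i,j),\qquad \omega_k=\binom nk(w_{k-1}+w_k).
\end{equation}
For the Shapley--Shubik index and for the binomial semivalue, respectively,
\begin{equation}\label{eq:omega}
\omega_k=\frac{n}{k(n-k)}\qquad\text{and}\qquad\omega_k=\binom nk q^{k-1}(1-q)^{n-k-1}.
\end{equation}

We use two facts on sampling without replacement. Let $T$ be a nonempty proper subset of a finite set $E$, let $S$ be a uniformly random subset of $E$ of a given size, and let $X=|S\cap T|$. Then $\operatorname{Var}X\le|T|/4$, and Hoeffding's inequality \cite{Hoeffding} gives
\begin{equation}\label{eq:hoeff}
\Pr(|X-\mathbb EX|\ge x)\le2\exp\Big(-\frac{2x^2}{\min(|T|,|E\setminus T|)}\Big)\qquad(x\ge0).
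\end{equation}

\section{Rankings with a given desirability relation}\label{sec:main}

Let $\succeq$ be a preorder on $N$, with symmetric part $\sim$ and asymmetric part $\succ$. Its \emph{classes} are those of $\sim$. Let $m(\succeq)$ be the number of players outside a largest class. Let $m_2(\succeq)$ be the number outside two largest classes, with $m_2(\succeq)=0$ if there is only one class.

\begin{definition}
A \emph{linear extension} of $\succeq$ is a total preorder that has the same classes as $\succeq$ and places $i$ strictly above $j$ whenever $i\succ j$.
\end{definition}

All the rankings considered here tie equally desirable players and follow every strict desirability comparison. For $R^v_{\bl}$ and $R^v_{\bc}$ this is \cite[Propositions 1, 3 and 4]{AFM}. For the Shapley--Shubik index and the binomial semivalues it follows from \eqref{eq:semi} and \eqref{eq:omega}. So each of these rankings is a linear extension of $\succeq^v$, unless it has additional ties. The main theorem is a converse.

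\begin{theorem}\label{thm:main}
Let $q_1,\dots,q_d\in(0,1)$ be distinct. There is a constant $K$, depending only on these numbers, with the following property. Let $\succeq$ be a preorder on a finite set $N$ with $m(\succeq)\ge K$, and let $L_{\bl},L_{\bc},L_0,L_1,\dots,L_d$ be arbitrary linear extensions of $\succeq$.
\begin{enumerate}
\item[(i)] There is a proper simple game $v$ on $N$ whose desirability relation is $\succeq$, whose LRM is $L_{\bl}$, whose Shapley--Shubik ranking is $L_0$, and whose ranking by the binomial semivalue with parameter $q_s$ is $L_s$ for $s=1,\dots,d$.
\item[(ii)] If $m_2(\succeq)\ge K$, the game can be chosen so that, in addition, its criticality-based ranking is $L_{\bc}$.
\end{enumerate}
\end{theorem}

A partial order has $m_2=n-2$. Taking $d=1$ and $q_1=1/2$, we obtain a characterization.

\begin{corollary}\label{cor:main}
Let $n$ be larger than a suitable absolute constant. A partial order and four linear orders on $N$ are the desirability relation and the LRM, criticality-based, Shapley--Shubik and Banzhaf rankings of a simple game on $N$ if and only if each of the four linear orders extends the partial order.
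\end{corollary}

The hypothesis on $m(\succeq)$ cannot be replaced by a lower bound on $n$.

\begin{example}\label{ex:giant}
Suppose that all players other than $i$ and $j$ are equally desirable in $v$. For $S\subseteq N\setminus\{i,j\}$, the coalition $S\cup\{i\}$ wins exactly when $|S|$ reaches some threshold, and the same holds for $S\cup\{j\}$. The player with the lower threshold is at least as desirable as the other. Hence a preorder with a class of $n-2$ players, in which the remaining two players are incomparable, is never a desirability relation.
\end{example}

\begin{remark}
Ties between inequivalent players cannot be prescribed freely. Suppose that the binomial semivalue with a transcendental parameter $q$ ties $i$ and $j$. By \eqref{eq:semi}, $q/(1-q)$ is a root of the polynomial with integer coefficients $\binom nk g_k(\W^v;i,j)$. All the gaps therefore vanish, and every semivalue ties $i$ and $j$.
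\end{remark}

\section{Construction of the game}\label{sec:constr}

We start from a qualified majority game, in which all players are equivalent, and add one sparse family of winning coalitions for each ranking. The families begin at different depths below the quota. On a suitable logarithmic scale, each of our semivalues gives weight $\lambda\rho$ to depth $\rho$, where the slope $\lambda$ depends on the semivalue. The family that begins at depth $\rho$ is given logarithmic density $-\rho^2/2$. Since $\lambda\rho-\rho^2/2$ is largest at $\rho=\lambda$, each semivalue is governed by a different family. The deepest family decides the LRM, and a family of losing coalitions at the quota decides the criticality-based ranking.

The main task is to make one family separate \emph{every} required pair of players by a margin close to its own density. Two lemmas achieve this.

A family \emph{respects} a preorder $\succeq$ if it has no $(j,i)$-pivot whenever $i\succeq j$. This property is preserved by unions and intersections, and it implies invariance under the exchange of equivalent players. A family that respects a linear extension of $\succeq$ also respects $\succeq$. If $Q$ is an \emph{upper set}, meaning that $j\in Q$ and $i\succeq j$ imply $i\in Q$, then every family $\{S:|S\cap Q|\ge z\}$ is increasing and respects $\succeq$. We shall repeatedly use the following observation:
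\begin{equation}\label{eq:small}
\text{if $Q$ is a union of classes, then }\min(|Q|,|N\setminus Q|)\le m(\succeq).
\end{equation}

\begin{lemma}\label{lem:blocks}
For every integer $M\ge1$ there is a constant $K_0$ with the following property. Let $L$ be a total preorder on $N$ with $t$ classes and $m=m(L)\ge K_0$. Then there are an integer $r$ with $1\le r\le2m^{2/3}$ and a partition of $N$ into $J\in\{2,3,5\}$ blocks $B_1,\dots,B_J$, each a union of consecutive classes and listed from the top, such that:
\begin{enumerate}
\item[(a)] some initial union $T$ of blocks satisfies $|T|\ge m/2$ and $|N\setminus T|\ge m/2$;
\item[(b)] every block has at least $Mr$ players;
\item[(c)] $r^{J-2}\ge t^2$ if $J\ge3$, and $r\ge t^2$ if $J=2$;
\item[(d)] $J\ge3$ if $m_2(L)\ge K_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the shortest initial union of classes with at least $m/2$ players. Every class has at most $n-m$ players, so $|T|<m/2+n-m$ and $|N\setminus T|>m/2$. Call $T$ and $N\setminus T$ the two sides. Choose an integer $t_0$ such that $\lfloor t/8\rfloor\ge M\lceil t^{2/3}\rceil$ for all $t\ge t_0$, and put $K_0=2Mt_0^3$. Note that $t\le m+1$.

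If $t\ge t_0$, take $r=\lceil t^{2/3}\rceil$ and $J=5$. One side has at least $t/2$ classes, and we cut it into four blocks of at least $\lfloor t/8\rfloor$ classes each. The other side is the remaining block, and it has at least $m/2\ge\lfloor t/8\rfloor$ players.

If $t<t_0$, take $r=t_0^2\le m^{2/3}$. Both sides have at least $Mr$ players. When $m_2(L)<K_0$, use them as the two blocks. When $m_2(L)\ge K_0$, each of the three largest classes has at least $K_0/t_0\ge Mr$ players. Two of them lie on the same side, and cutting that side between them gives three blocks.
\end{proof}

\begin{lemma}\label{lem:family}
Let $p\in(0,1)$ and $\Lambda\ge1$. There are constants $C,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$ and every $K$ sufficiently large in terms of $p,\Lambda,\eta$, the following holds. Let $\succeq$ be a preorder on $N$ with $m=m(\succeq)\ge K$, let $0<\delta\le\Lambda\eta$, and let $k\le h$ be integers within distance $\Lambda\eta m$ of $pn$. Then there is an increasing family $\U$ such that:
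\begin{enumerate}
\item[(a)] $\U$ respects $\succeq$ and has no member of size less than $k$;
\item[(b)] $\mu_\ell(\U)\le e^{-\delta m}$ for every $\ell\le h$;
\item[(c)] whenever $j\not\succeq i$, the $(i,j)$-pivots of $\U$ have density at least
\[
\exp\big(-(\delta+C\eta^{3/2})m\big)
\]
in some layer $\ell$ with $k\le\ell\le k+4m^{2/3}$. If $m_2(\succeq)\ge K$, this holds with $\ell=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on $p$ and $\Lambda$. We take $\eta$ small and then $K$ large. Put $\xi=\min(p,1-p)/4$ and $M=\lceil6/\xi^2\rceil$, and apply Lemma~\ref{lem:blocks} to any linear extension of $\succeq$. Let $Z=N\setminus T$ and $P_u=B_1\cup\dots\cup B_u$. Each $P_u$ is an upper set of $\succeq$, and $T=P_u$ for some $u<J$.

\medskip\noindent
\emph{Step 1: fixing the density.} Let $X=|S\cap T|$ for a uniformly random $S$ in layer $h$. By \eqref{eq:small}, $X$ takes at most $m+1$ values. Let $c_0$ be the largest integer with $\Pr(X\ge c_0)>e^{-\delta m}$, and let $c$ be a most likely value of $X$ among those at least $c_0$. Then
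\begin{equation}\label{eq:c}
\Pr(X>c)\le e^{-\delta m},\qquad\Pr(X=c)\ge\frac{e^{-\delta m}}{m+1}.
\end{equation}
The second inequality and \eqref{eq:hoeff} give $|c-\mathbb EX|=O(\sqrt\eta\,m)$. Also $\mathbb EX=h|T|/n=p|T|+O(\eta m)$. Since $|T|,|Z|\ge m/2$, it follows that
\begin{equation}\label{eq:prop}
\frac c{|T|}=p+O(\sqrt\eta),\qquad\frac{\ell-c}{|Z|}=p+O(\sqrt\eta)\qquad(k\le\ell\le h).
\end{equation}
Let $\pi_\ell=\binom{|T|}{c}\binom{|Z|}{\ell-c}/\binom n\ell$ be the density of $\{S:|S\cap T|=c\}$ in layer $\ell$. For $k<\ell\le h$,
\[
\frac{\pi_{\ell-1}}{\pi_\ell}=\frac{\ell-c}{|Z|-\ell+c+1}\cdot\frac{n-\ell+1}{\ell}=1+O(\sqrt\eta).
\]
As $h-k=O(\eta m)$, we get $\pi_k\ge\exp(-\delta m-O(\eta^{3/2}m))$. Here and below, any factor $e^{-O(m^{2/3})}$, and in particular any fixed power of $1/(m+1)$, is absorbed in the error term because $m\ge K$.

\medskip\noindent
\emph{Step 2: fixing the block counts.} Choose $S$ uniformly in layer $k$ subject to $|S\cap T|=c$. By \eqref{eq:prop}, each $|S\cap B_u|$ has mean $(p+O(\sqrt\eta))|B_u|$, and its variance is at most $|B_u|/4$. By Chebyshev's inequality, it differs from its mean by more than $\xi|B_u|$ with probability at most $1/(4\xi^2M)\le1/24$. So, with probability at least $1/2$, all the ratios $|S\cap B_u|/|B_u|$ are within $2\xi$ of $p$.

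All blocks but one have at most $m$ players, so there are at most $(m+1)^4$ vectors of block counts in layer $k$. Hence there are integers $n_1,\dots,n_J$ with sum $k$, with sum $c$ over the blocks of $T$, and with $|n_u/|B_u|-p|\le2\xi$, such that
\begin{equation}\label{eq:base}
\binom nk^{-1}\prod_{u=1}^J\binom{|B_u|}{n_u}\ge\exp\big(-\delta m-O(\eta^{3/2}m)\big).
\end{equation}
Put $\sigma_u=n_1+\dots+n_u$.

\medskip\noindent
\emph{Step 3: a separate region for each pair of classes.} Consider the vectors $x=(x_1,\dots,x_J)$ of the form
\begin{align*}
x&=2\,(y_1,\dots,y_{J-2},\ 3r+1-y_1-\dots-y_{J-2},\ 0)&&\text{if }J\ge3,\\
x&=2\,(y_1,\ r-y_1)&&\text{if }J=2,
\end{align*}
with all $y_u\in\{1,\dots,r\}$. There are at least $t^2$ of them, where $t$ is the number of classes. Their entries are even integers in $[0,6r]$, with $x_u\ge2$ for $u<J$, and all the vectors have the same sum. Consequently,
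\begin{equation}\label{eq:anti}
x'\ne x\quad\Longrightarrow\quad x'_u\ge x_u+2\ \text{ for some }u.
\end{equation}

Say that $S$ has \emph{type} $x$ if $|S\cap P_u|=\sigma_u+x_u$ for all $u$. Such a coalition lies in layer $k+x_J$. Its block counts differ from the $n_u$ by at most $6r\le\xi|B_u|$, so they lie between $\xi|B_u|$ and $(1-\xi)|B_u|$. In this range consecutive binomial coefficients have bounded ratios. The density of type $x$ in its layer is therefore at least $e^{-O(r)}$ times the left side of \eqref{eq:base}. Moreover, for any $i\ne j$, a fraction at least $\xi^2$ of the coalitions of type $x$ contain $i$ and omit $j$.

Choose one representative of each class. To the ordered pairs $(i,j)$ of representatives with $j\not\succeq i$, assign distinct vectors $x$. For such a pair, the upper set $Q=\{i':i'\succeq i\}$ contains $i$ and omits $j$. Among the coalitions of type $x$ that contain $i$ and omit $j$, the number $|S\cap Q|$ takes at most $m+1$ values, by \eqref{eq:small}. Let $z$ be its most frequent value, and let $\mathcal P_{ij}$ be the family of these coalitions with $|S\cap Q|=z$. Then
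\begin{equation}\label{eq:piv}
\mu_{k+x_J}(\mathcal P_{ij})\ge\exp\big(-\delta m-O(\eta^{3/2}m)\big).
\end{equation}
Define
\[
\U_{ij}=\{S:\ |S\cap Q|\ge z\ \text{ and }\ |S\cap P_u|\ge\sigma_u+x_u\text{ for }u=1,\dots,J\},
\]
and let $\U$ be the union of the families $\U_{ij}$.

\medskip\noindent
\emph{Step 4: verification.} Each $\U_{ij}$ is defined by lower bounds on upper sets, including $|S|\ge k+x_J$. So $\U$ is increasing and satisfies (a). Every member of $\U$ has $|S\cap T|>c$. Thus $\mu_h(\U)\le e^{-\delta m}$ by \eqref{eq:c}, which gives (b).

For (c), let $S\in\mathcal P_{ij}\subseteq\U_{ij}$ and $S'=(S\setminus\{i\})\cup\{j\}$. We have $|S'\cap Q|=z-1$, so $S'\notin\U_{ij}$. We also have $|S'\cap P_u|\le\sigma_u+x_u+1$ for all $u$, so by \eqref{eq:anti} $S'$ belongs to no other family in the union. Hence $S$ is an $(i,j)$-pivot of $\U$. Now \eqref{eq:piv} proves (c) for representatives, because $x_J\le2r\le4m^{2/3}$, and $x_J=0$ when $J\ge3$. The other pairs follow by exchanging equivalent players.
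\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $d\ge1$ and $q_1>\dots>q_d$. Fix $p$ with $\max(q_1,1/2)<p<1$, and put
\[
\rho_s=\ln\frac{p(1-q_s)}{(1-p)q_s}\qquad(s=1,\dots,d).
\]
Choose three more numbers so that
\[
0<\rho_0<\rho_1<\dots<\rho_d<\rho_{d+1}<\rho_{d+2}=:\bar\rho,
\]
and let $\Lambda=2+\bar\rho+\bar\rho^2$. Let $C$ be a constant valid in Lemma~\ref{lem:family} for both $p$ and $1-p$. Constants in $O(\cdot)$ now depend only on these choices. We take $\eta>0$ sufficiently small and then $K$ sufficiently large. With $m=m(\succeq)$, set
\[
h=\lfloor pn\rfloor,\quad k_s=h-\lceil\eta\rho_sm\rceil,\quad\delta_s=\frac{\eta\rho_s^2}2,\quad\delta_*=\eta\bar\rho^2,\quad\varepsilon=C\eta^{3/2}.
\]
Our choice of $\eta$ and $K$ ensures that
\[
n/2<k_{d+2}<k_{d+1}<\dots<k_0<h<n,
\]
that consecutive terms of $k_{d+2},\dots,k_0,h$ differ by more than $4m^{2/3}$, and that all these terms are within $\Lambda\eta m$ of $pn$. It also ensures that consecutive terms of $\delta_0,\dots,\delta_{d+2},\delta_*$ differ by more than $\varepsilon$.

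\medskip\noindent
\emph{The game.} Linear extensions have the same values of $m$ and $m_2$ as $\succeq$. For $s=0,\dots,d+2$, let $\U_s$ be given by Lemma~\ref{lem:family} with parameter $p$, exponent $\delta_s$ and layers $k_s\le h$. The preorder used is $L_s$ for $s\le d$, it is $\succeq$ itself for $s=d+1$, and it is $L_{\bl}$ for $s=d+2$.

If $m_2(\succeq)<K$, let $\G=\varnothing$. Otherwise apply the lemma to $L_{\bc}$ with parameter $1-p$, exponent $\delta_*$ and layers $n-h\le n-k_{d+2}$. Call the resulting family $\V$, and let $\G=\{S:N\setminus S\in\V\}$. In both cases $2^N\setminus\G$ is increasing and respects $\succeq$, the members of $\G$ have size at most $h$, and $\mu_k(\G)\le e^{-\delta_*m}$ for $k\ge k_{d+2}$. Define
\[
\W=\Big(\{S:|S|\ge h\}\cup\bigcup_{s=0}^{d+2}\U_s\Big)\setminus\G.
\]
This family is increasing, contains $N$, and has only members of size greater than $n/2$. So it defines a proper simple game $v$. It respects $\succeq$, and hence equivalent players are tied in all the rankings.

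For $k_{d+2}\le k<h$, Lemma~\ref{lem:family}(a) and (b) give
\begin{equation}\label{eq:err}
\mu_k(\W\triangle\U_s)\le E_s(k),\qquad\text{where}\quad E_s(k)=e^{-\delta_*m}+\sum_{s'\ne s,\ k_{s'}\le k}e^{-\delta_{s'}m}.
\end{equation}

\medskip\noindent
\emph{The desirability relation.} Suppose $j\not\succeq i$. In some layer $\ell$ with $k_{d+1}\le\ell<k_d$, the $(i,j)$-pivots of $\U_{d+1}$ have density at least $e^{-(\delta_{d+1}+\varepsilon)m}$. Such a pivot $S$ is also a pivot of $\W$, unless $S$ or $(S\setminus\{i\})\cup\{j\}$ lies in $\W\triangle\U_{d+1}$. By \eqref{eq:err}, the exceptions have density at most
\[
2\big(e^{-\delta_*m}+e^{-\delta_{d+2}m}\big)<e^{-(\delta_{d+1}+\varepsilon)m}.
\]
So $j\not\succeq^v i$. Since $\W$ respects $\succeq$, the desirability relation is exactly $\succeq$.

\medskip\noindent
\emph{The LRM.} Let $i$ be strictly above $j$ in $L_{\bl}$, so that $\U_{d+2}$ has no $(j,i)$-pivot. Suppose first that $m_2(\succeq)\ge K$. There is no winning coalition below layer $k_{d+2}$, so all winning coalitions in that layer are minimal. By Lemma~\ref{lem:family}(c), \eqref{eq:lip} and \eqref{eq:err},
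\[
g_{k_{d+2}}(\W;i,j)\ge e^{-(\delta_{d+2}+\varepsilon)m}-e^{-\delta_*m}>0.
\]
Thus the LRM places $i$ strictly above $j$.

If $m_2(\succeq)<K$, then $\W$ and $\U_{d+2}$ coincide below layer $k_{d+1}$. Let $\ell<k_{d+1}$ be the first layer that contains an $(i,j)$-pivot. Below layer $\ell$, the family $\W$ is invariant under the exchange of $i$ and $j$. The same is then true of the minimal winning coalitions of size less than $\ell$, and of the non-minimal winning coalitions of size $\ell$. Therefore $i_k=j_k$ for $k<\ell$, and $i_\ell-j_\ell=\binom n\ell g_\ell(\W;i,j)>0$. In both cases $R^v_{\bl}=L_{\bl}$.

\medskip\noindent
\emph{The criticality-based ranking.} Suppose $m_2(\succeq)\ge K$. A coalition of size at least $h$ loses exactly when it belongs to $\G$. So no blocking coalition has fewer than $n-h$ players, and those with $n-h$ players are the members of $\V$ in that layer. All of them are minimal. By Lemma~\ref{lem:family}(a) and (c), $g_{n-h}(\V;i,j)>0$ whenever $i$ is strictly above $j$ in $L_{\bc}$. Hence $R^v_{\bc}=L_{\bc}$.

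\medskip\noindent
\emph{The semivalues.} Fix $s\in\{0,\dots,d\}$, let $\psi$ be the corresponding semivalue, and let $i$ be strictly above $j$ in $L_s$. Put $\lambda=0$ if $s=0$, and $\lambda=\rho_s$ otherwise. In either case the function $f(\rho)=\lambda\rho-\rho^2/2$ satisfies
\begin{equation}\label{eq:f}
f(\rho_s)>F:=\max\{f(\rho_{s'}):0\le s'\le d+2,\ s'\ne s\}.
\end{equation}

Only the layers $k_{d+2}\le k\le h$ contribute to \eqref{eq:semi}, since every other layer is entirely winning or entirely losing. There are at most $m+1$ of them. In this range $k/n=p+O(\eta)$, and \eqref{eq:omega} gives $\ln(\omega_{k-1}/\omega_k)=\lambda+O(\eta)$. Hence
\begin{equation}\label{eq:slope}
\omega_k/\omega_h=\exp\big(\lambda(h-k)+O(\eta^2m)\big).
\end{equation}
By \eqref{eq:lip} and \eqref{eq:err}, we have $g_k(\W;i,j)\ge g_k(\U_s;i,j)-E_s(k)$ for $k<h$. Comparison with the full layer gives $g_h(\W;i,j)\ge-e^{-\delta_*m}$.

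All the gaps $g_k(\U_s;i,j)$ are nonnegative. One of them, in a layer between $k_s$ and $k_s+4m^{2/3}<h$, is at least $e^{-(\delta_s+\varepsilon)m}$. By \eqref{eq:slope}, it contributes at least $\omega_h\exp(\eta mf(\rho_s)-O(\eta^{3/2}m))$ to \eqref{eq:semi}.

An error term $e^{-\delta_{s'}m}$ occurs only when $h-k\le\lceil\eta\rho_{s'}m\rceil$. As $\lambda\ge0$, its product with $\omega_k$ is at most $\omega_h\exp(\eta mf(\rho_{s'})+O(\eta^2m))$. The terms $e^{-\delta_*m}$ obey the bound for $s'=d+2$, since $\delta_*>\delta_{d+2}$. Altogether,
\[
\frac{\psi_i(v)-\psi_j(v)}{\omega_h}\ge e^{\eta m(f(\rho_s)-O(\sqrt\eta))}-(d+3)(m+1)\,e^{\eta m(F+O(\eta))}.
\]
By \eqref{eq:f}, the right side is positive when $\eta$ is small and $m\ge K$. So the ranking of $\psi$ is $L_s$.
\end{proof}

\section{Duality}\label{sec:dual}

The criticality-based ranking is the LRM of the dual game, whose winning coalitions are the blocking coalitions of $v$ \cite{AFM}. Let $a(v)$ and $b(v)$ be the smallest sizes of a winning and of a blocking coalition. In the games of Section~\ref{sec:constr} both are proportional to $n$. We now determine how large they must be for the two rankings to be unrelated.

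For a linear order $L$, let $L[s]$ be the set of its first $s$ players, with $L[s]=N$ for $s\ge n$. Say that a pair $(L,L')$ of linear orders is \emph{realized with sizes $(a,b)$} if some simple game on $N$ has $R^v_{\bl}=L$, $R^v_{\bc}=L'$, $a(v)=a$ and $b(v)=b$. The averaging inequality \eqref{eq:meet} below, and the use of the rows and columns of a grid to force intersections, are familiar from the theory of quorum systems \cite{Maekawa,NW}.

\begin{theorem}\label{thm:overlap}
Let $v$ be a simple game, $a=a(v)$ and $b=b(v)$. Let $L$ and $L'$ be linear orders obtained from $R^v_{\bl}$ and $R^v_{\bc}$ by breaking ties in any way. Then there are $s,t\in\{1,\dots,n\}$ with
\[
|L[s]\cap L'[t]|\ge\frac{st}{ab}.
\]
In particular, some player is among the first $ab$ in both orders. If $L'$ is the reverse of $L$, then $ab\ge n$.
\end{theorem}

\begin{proof}
Let $x_i$ be the fraction of the winning coalitions of size $a$ that contain $i$, and let $y_i$ be the fraction of the blocking coalitions of size $b$ that contain $i$. The vector $x$ is nonincreasing along $L$ and has sum $a$. The vector $y$ is nonincreasing along $L'$ and has sum $b$. Every winning coalition meets every blocking coalition, so averaging the size of the intersection gives
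\begin{equation}\label{eq:meet}
\sum_{i\in N}x_iy_i\ge1.
\end{equation}
By monotonicity, $x$ is a convex combination of the vectors $(a/s)\mathbf 1_{L[s]}$, and $y$ is a convex combination of the vectors $(b/t)\mathbf 1_{L'[t]}$, with $1\le s,t\le n$. By \eqref{eq:meet}, some pair of these vectors has inner product at least $1$, which is the first claim.

The intersection is nonempty and has at most $\min(s,t)$ elements, so $s,t\le ab$. If $L'$ is the reverse of $L$, it has $\max(0,s+t-n)\le st/n$ elements, so $ab\ge n$.
\end{proof}

For the converse results, we show that it is enough to arrange the smallest coalitions so that they order the players weakly. Two families are \emph{cross-intersecting} if every member of one meets every member of the other. The \emph{degree} of a player in a family is the number of members containing that player.

\begin{lemma}\label{lem:ties}
Let $n$ be sufficiently large, let $15\ln n\le a,b\le n/4$, and let $L,L'$ be linear orders on $N$. Let $\A_0$ and $\B_0$ be nonempty cross-intersecting families in layers $a$ and $b$, with at most $n$ members each. If the degrees in $\A_0$ are nonincreasing along $L$ and those in $\B_0$ are nonincreasing along $L'$, then $(L,L')$ is realized with sizes $(a,b)$.
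\end{lemma}

\begin{proof}
Put $k=\lfloor n/3\rfloor>\max(a,b)$. For each pair with $i$ above $j$ in $L$, arrange the players on a circle uniformly at random, and take the $n$ arcs of $k$ consecutive players. Do the same for each pair of $L'$, with all the circles independent. This gives at most $n^3$ arcs, each uniformly distributed in layer $k$. We claim that, with positive probability,
\begin{enumerate}
\item[(1)] every arc contains at least two players of each member of $\A_0\cup\B_0$, and omits at least two;
\item[(2)] any two arcs from different circles share between $3$ and $k-3$ players.
\end{enumerate}
Indeed, $0.3\le k/n\le0.7$. For a given arc and a given member $A$, condition (1) fails with probability at most $2|A|\,0.7^{|A|-1}=O(n^{-4.3})$, and there are at most $2n^4$ such choices. For two given arcs, the mean intersection size is $k^2/n$, and condition (2) fails with exponentially small probability by \eqref{eq:hoeff}. This proves the claim. Fix circles that satisfy both conditions.

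On the circle of a pair $(i,j)$, choose a direction in which the distance from $j$ to $i$ is at least $n/2$. The arc that starts at $j$ in this direction omits $i$. In this one arc, replace $j$ by $i$. The new set is not an arc of that circle, because $i$ is not adjacent to the remaining $k-1$ players.

Let $\A_1$ and $\B_1$ be the resulting collections for $L$ and $L'$. By (2), sets from different circles are still distinct and still meet. By (1), every new set meets all members of $\A_0\cup\B_0$ and contains none of them. So $\A=\A_0\cup\A_1$ and $\B=\B_0\cup\B_1$ are cross-intersecting, and neither has two nested members. The player in position $u$ of $L$ has degree $k\binom n2+n+1-2u$ in $\A_1$. Thus the degrees in $\A_1$ decrease strictly along $L$, and likewise those in $\B_1$ along $L'$.

Declare $S$ winning if it contains a member of $\A$, or if $|S|>k$ and $S$ meets every member of $\B$. This is a simple game, and its minimal winning coalitions of size at most $k$ are the members of $\A$. Now let $|B|\le k$, so that $|N\setminus B|>k$. If $B$ contains no member of $\B$, then $N\setminus B$ wins. If $B$ contains a member of $\B$, then $N\setminus B$ misses that member and contains no member of $\A$, so it loses. Hence the minimal blocking coalitions of size at most $k$ are the members of $\B$.

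The LRM therefore compares players first by their degrees in $\A_0$ and then by their degrees in $\A_1$, which gives $L$. In the same way the criticality-based ranking is $L'$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $n$ be sufficiently large, and let $a,b$ be integers with $15\ln n\le a,b\le n/4$. Every pair of linear orders on $N$ is realized with sizes $(a,b)$ if and only if $ab\ge n$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{thm:overlap}, applied to an order and its reverse. Suppose $ab\ge n$, and identify $N$ with $\mathbb Z_n$. Since $\lceil n/a\rceil\le b$, there is a set $B$ of size $b$ containing $0,a,2a,\dots,(\lceil n/a\rceil-1)a$. It meets every cyclic interval of length $a$. Let $\A_0$ be the family of these intervals, and let $\B_0$ be the family of translates of $B$. The two families are cross-intersecting, and each has constant degree. So Lemma~\ref{lem:ties} applies to every pair $(L,L')$.
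\end{proof}

Below this threshold, the answer for a given pair depends on how much the initial segments of the two orders overlap.

\begin{definition}
A pair $(L,L')$ of linear orders is \emph{$(a,b)$-linked} if there are positive integers $u,w$ with $|L[ua]\cap L'[wb]|\ge uw$.
\end{definition}

\begin{theorem}\label{thm:pair}
Let $L,L'$ be linear orders on $N$, and let $a,b$ be positive integers.
\begin{enumerate}
\item[(i)] If $(L,L')$ is realized with sizes $(a,b)$, then it is $(3a,3b)$-linked.
\item[(ii)] If $(L,L')$ is $(a,b)$-linked, $n$ is sufficiently large and $15\ln n\le2a,2b\le n/4$, then it is realized with sizes $(2a,2b)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $x$ and $y$ as in the proof of Theorem~\ref{thm:overlap}. For $u\ge1$, let $X_u$ be the value of $x$ at position $3a(u-1)+1$ of $L$, with $X_u=0$ if there is no such position. Define $Y_w$ in the same way from $y$, $L'$ and $3b$. Coordinatewise,
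\[
x\le\sum_u(X_u-X_{u+1})\mathbf 1_{L[3au]},\qquad y\le\sum_w(Y_w-Y_{w+1})\mathbf 1_{L'[3bw]}.
\]
For $u\ge2$, the number $3aX_u$ is at most the sum of $x$ over the preceding $3a$ positions. Hence $\sum_uu(X_u-X_{u+1})=\sum_uX_u\le X_1+1/3$, and similarly for $Y$. If the pair is not $(3a,3b)$-linked, then \eqref{eq:meet} gives
\begin{align*}
1&\le\sum_{u,w}(X_u-X_{u+1})(Y_w-Y_{w+1})(uw-1)\\
&\le\Big(X_1+\frac13\Big)\Big(Y_1+\frac13\Big)-X_1Y_1\le\frac79,
\end{align*}
a contradiction.

(ii) Arrange $uw$ players of $L[ua]\cap L'[wb]$ in a grid with $u$ rows and $w$ columns. We construct a family $\A_0$ in layer $2a$, each member of which contains a row.

If $u=1$, take $\A_0=\{L[2a]\}$. If $u\ge2$, then $2a\le|L[ua]|\le ua$, and $w\le a$ because $uw\le ua$. So $L[ua]$ can be partitioned into $u$ parts of size at most $a$, each containing one row. Place its players on a circle, one part after another, and let $\A_0$ be the family of arcs of length $2a$. Each arc contains a whole part, and hence a row. In both cases $\A_0$ has at most $n$ members, and its degrees are constant on an initial segment of $L$ and zero elsewhere.

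Construct $\B_0$ in layer $2b$ in the same way from $L'$ and the columns. Every row meets every column, so Lemma~\ref{lem:ties} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

The question of \cite{AFM} has a two-part answer. For strict rankings of sufficiently many players, the power to initiate and the power to block share nothing beyond the desirability relation, and knowing the Shapley--Shubik and Banzhaf rankings does not change this. The two powers do become linked when the smallest winning and blocking coalitions are small. In the range of Theorem~\ref{thm:threshold}, a restriction on the pair of rankings exists exactly when $ab<n$.

Several questions remain. We have not optimized $K$, and the proof gives a large value, so it says nothing about small committees. We do not know whether Theorem~\ref{thm:main}(ii) holds under the weaker hypothesis $m(\succeq)\ge K$. Finally, our results do not cover the Johnston index, or the Public Good and Deegan--Packel indices. The last two can contradict desirability, so their possible rankings need a different description.

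\end{document}
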